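# Near-Optimal Gap-Dependent Bounds for Model-Free Reinforcement Learning without a $Q$-Table

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic tabular Markov decision processes (MDPs) with $S$ states, $A$ actions, horizon $H$ and minimum suboptimality gap $\Delta_{\min}$. Over $T$ steps, the best known model-free regret bound in terms of $\Delta_{\min}$ has worst-case leading term $H^5SA\log T/\Delta_{\min}$, and it requires a table of $\Theta(SAH)$ numbers. We give an algorithm that stores $O(mSH)$ numbers, for any chosen $m\in\{1,\dots,A\}$. If no state has more than $m$ optimal actions, its regret is $(H^3SA/\Delta_{\min}+H^5SA)\log(SAT)$, up to logarithms of $H$ and $1/\Delta_{\min}$. The full bound depends on individual gaps and variances. When optimal actions are unique, a constant number of words per state and step suffices, and the policy switching cost is bounded independently of $T$. In that case the leading regret term and the memory are both optimal up to logarithmic factors. With arbitrary ties, $O(SH)$ words still give regret $\tilde O(H^4SA/\Delta_{\min}+H^4SA)$. We know of no earlier logarithmic regret bound for tabular MDPs with memory sublinear in $A$.

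## 1 Introduction

In reinforcement learning (RL), an agent learns to act by interacting with an unknown MDP. This paper concerns episodic tabular MDPs played for $K$ episodes, that is, for $T=KH$ steps. The worst-case regret grows like $\sqrt T$. If every suboptimal action loses at least $\Delta_{\min}$, regret logarithmic in $T$ is possible (Simchowitz and Jamieson, 2019).

Model-free algorithms are valued for their small memory: they keep a $Q$-table of size $SAH$ in place of a transition model of size $S^2AH$. For this class, Yang et al. (2021) proved the regret bound $O(H^6SA\log(SAT)/\Delta_{\min})$. Zheng et al. (2025) improved it to

$$
O\left(\frac{(\mathbb Q^\star+\beta^2H)H^3SA\log(SAT)}{\Delta_{\min}}+\frac{H^7SA\log^2(SAT)}{\beta}\right) \tag{1}
$$

for Q-EarlySettled-Advantage (Li et al., 2021). Here $\mathbb Q^\star\le H^2$ is the maximum conditional variance and $\beta\in(0,H]$ is a tuning parameter. For UCB-Advantage (Z. Zhang et al., 2020), they obtained the same first term and the second term $H^8S^2A\log(SAT)\log T/\beta^2$.

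Later model-free bounds account for individual gaps, but have a larger worst-case power of $H$ (H. Zhang et al., 2025b, 2026). The optimal leading order $H^3SA/\Delta_{\min}$ has been attained by a model-based algorithm (Chen et al., 2025).

All these algorithms keep statistics for every action, although a policy is described by only $SH$ action labels. This suggests a question.

> *Can a model-free algorithm attain the optimal gap-dependent regret while storing little more than a policy?*

The obstacle is repeated testing. An algorithm that forgets an action must test it again whenever it lowers the value of the state. To keep errors from compounding over $H$ steps, values are lowered in small decrements, about $H$ of them each time the error halves. Retesting therefore costs a factor of $H$. Reference-advantage decomposition avoids such losses by keeping a long-run average for every action, which is the table that we want to discard.

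A second cost is the number of policy changes. The gap-dependent switching bounds of Zheng et al. (2025) and H. Zhang et al. (2026) grow with $T$ even when the optimal policy is unique.

**Summary of contributions.** We introduce Q-Scan, which stores $O(mSH)$ words. Let $\Lambda=\log(4H+\min\{T,1/\Delta_{\min}\})$.

- **Improved gap-dependent regret with less memory.** If each state has at most $m$ optimal actions at each step, the expected regret is
$$
O\left(\left(\frac{\min\{\mathbb Q^\star,\Lambda^3\}\,H^3SA}{\Delta_{\min}}+H^5SA\,\Lambda\log(2H)\right)\log(SAT)\right). \tag{2}
$$
Up to a constant, this never exceeds either bound of Zheng et al. (2025). In the worst case it saves a factor $H^2$, up to logarithms. For unique optimal actions we may take $m=1$, which also saves a factor $A$ in memory.

- **Gap-dependent policy switching cost.** For unique optimal actions, the switching cost is $O(H^2SA\log(4H+1/\Delta_{\min}))$ with high probability.

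- **Technical contributions.** We retest an action less often when its variance is larger, without storing that variance. We keep long-run averages only for frequently played actions. The analysis uses a potential that telescopes along each observed trajectory.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $[z]_+=\max\{z,0\}$. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants, and $\tilde O(\cdot)$ also hides logarithms.

**Tabular episodic MDP.** An adversary chooses the initial state $s_1^k$ of episode $k$. At step $h\in[H]$, action $a$ in state $s$ yields an observed deterministic reward $r_h(s,a)\in[0,1]$ and a next state drawn from $\mathbb P_h(\cdot\mid s,a)$. For a triple $x=(s,a,h)$, let $\mathbb P_xf$ and $\mathbb V_xf$ be the mean and variance of $f$ at the next state. We assume $T\ge2$.

**Value functions and regret.** The optimal values satisfy $V^\star_{H+1}=0$, $Q_h^\star(s,a)=r_h(s,a)+\mathbb P_xV^\star_{h+1}$ and $V_h^\star(s)=\max_aQ_h^\star(s,a)$. If $\pi^k$ is the policy in episode $k$, then $\mathrm{Regret}(T)=\sum_k(V_1^\star-V_1^{\pi^k})(s_1^k)$.

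**Suboptimality gap.** Let $\Delta_x=V_h^\star(s)-Q_h^\star(s,a)$ and $D_{\rm opt}=\{x:\Delta_x=0\}$. We assume that the complement $D^c_{\rm opt}$ is nonempty, and let $\Delta_{\min}$ be its smallest gap. The set $D_{\rm mul}$ consists of the optimal triples whose pair $(s,h)$ has several optimal actions. Writing $x_h^k=(s_h^k,a_h^k,h)$ and telescoping the Bellman equation gives

$$
\mathbb E[\mathrm{Regret}(T)]=\mathbb E\sum_{k,h}\Delta_{x_h^k}. \tag{3}
$$

**Conditional variance.** Let $\sigma_x^2=\mathbb V_xV^\star_{h+1}$ and $\mathbb Q^\star=\max_x\sigma_x^2$.

**Policy switching cost.** Let $N_{\rm switch}=\sum_{k<K}\sum_{s,h}\mathbb I[\pi_h^{k+1}(s)\ne\pi_h^k(s)]$.

**Memory.** We count everything the algorithm retains between steps. A word has $O(\log(AT))$ bits.

## 3 Main results

### 3.1 Gap-dependent regrets

Q-Scan is specified in Appendix C.1. Its inputs are $S,A,H,T$, a memory parameter $m\in[A]$ and a failure probability $\delta\in(0,1)$. It needs no information about gaps or variances. Let $\iota=\log(10SAT^2/\delta)$. The next two theorems take $\delta=1/T$, so that $\iota\lesssim\log(SAT)$.

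**Theorem 3.1.** *Q-Scan uses $O(mSH)$ words on every MDP. If every pair $(s,h)$ has at most $m$ optimal actions, then*

$$
\mathbb E[\mathrm{Regret}(T)]\lesssim
\sum_{x\in D^c_{\rm opt}}\frac{\min\{H\sigma_x^2,H^2\Lambda^2\}\,\iota}{\Delta_x}\log\frac{2H\Delta_x}{\Delta_{\min}}
+\sum_{x\in D_{\rm opt}}\frac{H^2\min\{\sigma_x^2,\Lambda^3\}\,\iota}{\Delta_{\min}}
+H^5SA\,\Lambda\log(2H)\,\iota .
$$

This implies (2), because $\log(2Hy)/y\lesssim\log(2H)\le\min\{H,\Lambda\}$ for $y\ge1$. For $m=A$, the hypothesis holds in every MDP. For smaller $m$, the following guarantee holds whether or not the hypothesis does.

**Theorem 3.2.** *For every MDP and every $m\in[A]$,*

$$
\mathbb E[\mathrm{Regret}(T)]\lesssim
\sum_{x\in D^c_{\rm opt}}\frac{\min\{H\sigma_x^2,H^2\log^2T\}\,\iota\log T}{\Delta_x}
+\sum_{x\in D_{\rm opt}}\frac{\min\{H^2\sigma_x^2,H^3\Lambda^2\}\,\iota}{\Delta_{\min}}
+H^4SA\,\iota\log T .
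$$

Two lower bounds, both proved by standard arguments, show that Theorem 3.1 with $m=1$ is nearly optimal in its memory and in its leading term.

**Proposition 3.3.** *Consider MDPs with unique optimal actions.*

*(a) Let $A\ge4$. An algorithm that carries at most $\frac14SH\log_2A$ bits between episodes has expected regret at least $T/4$ on some such MDP with $\Delta_{\min}=1$.*

*(b) Let $S\ge3$, $A,H\ge2$ and $0<\Delta\le1/16$. Suppose that an algorithm has expected regret $o(T^\alpha)$ for every $\alpha>0$ on every such MDP. Then, on one with $\Delta_{\min}=\Delta$,*
$$\liminf_{T\to\infty}\mathbb E[\mathrm{Regret}(T)]/\log T\gtrsim H^3SA/\Delta.$$

**Comparisons with Zheng et al. (2025).** Bound (2) replaces $\mathbb Q^\star+\beta^2H$ by $\min\{\mathbb Q^\star,\Lambda^3\}$. Its additive term is also smaller for every $\beta\le H$, since $\Lambda\lesssim\log T$. On a fixed MDP, (2) grows like $\log T$, whereas (1) grows like $\log^2T$. When $\mathbb Q^\star=0$, the tuned dependence $\Delta_{\min}^{-1/3}$ in (1) becomes at most logarithmic. Even with arbitrary ties and $m=1$, Theorem 3.2 saves a factor $H$ in the worst case, at the price of further logarithms.

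**Comparisons with H. Zhang et al. (2026) and Chen et al. (2025).** UCB-Bernstein+ pays $(\mathbb Q_h^\star+\beta^2)H^3\iota/\Delta_x$ for each suboptimal triple, where $\mathbb Q^\star_h$ is the largest variance at step $h$. Theorem 3.1 improves this by at least $H^2$, and by $H^3$ in the worst case, up to logarithms. Their term for optimal triples uses stepwise minimum gaps, so it is not comparable with ours term by term.

The model-based bound of Chen et al. has the same worst-case factor $H^2$ per triple as Theorem 3.1, with memory $O(S^2AH)$. It can be smaller than ours when their total-variance parameter is small.

### 3.2 Technical tools: variance classes and a hinge potential

Each pair $(s,h)$ keeps an interval $[L_h(s),U_h(s)]$ containing $V_h^\star(s)$. It tests one action at a time and then moves on. It raises $L$ when one action is shown to be good enough, and lowers $U$ after a scan of the actions.

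Suppose that the interval has width $w\le 1$. The total variance along a trajectory is of order $H^2$, so an action of variance $\sigma^2$ can afford a decrement of roughly $w(1/H+\sigma^2/H^2)$. Q-Scan therefore scans each dyadic variance class on its own schedule. Noisy actions, which are expensive to test, are tested rarely. The class of an action is not stored, because a test aimed at the wrong class can be abandoned cheaply.

To make this precise, define

$$
\Phi_h=2(U_h-V_h^\star)+(V_h^\star-L_h),\qquad \kappa_h=2-(1-V_h^\star/H)^2\in[1,2],\qquad c_h=(1+1/H)^{h-1}\in[1,3].
$$

For an integer $E\ge0$, the *hinge potential* is

$$
\Psi_h=\sum_{j=0}^E\alpha_j[\psi_{h,j}]_+,\qquad \psi_{h,j}=c_h\Phi_h-2^{-j-2}\kappa_h, \tag{4}
$$

where $\alpha_j=(1+j)^{-2}$ for $j<E$ and $\alpha_E=1$. These weights sum to less than 3.

The unequal weights in $\Phi$ make the gap of the played action appear in the drift. The factor $c_h$ pays for the part $w/H$ of the decrement, and the curvature of $\kappa$ pays for the variance part. The hinges switch off once the interval is much narrower than $2^{-E}$.

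### 3.3 Gap-dependent policy switching cost

**Theorem 3.4.** *If every pair $(s,h)$ has at most $m$ optimal actions, then with probability at least $1-\delta$,*

$$
N_{\rm switch}\lesssim H|D_{\rm opt}^c|\,\Lambda+H|D_{\rm mul}|\log T .
$$

**Comparisons with existing works.** The bounds of Zheng et al. (2025) and H. Zhang et al. (2026) contain the term $H|D_{\rm opt}|\log(K/|D_{\rm opt}|+1)$, and their second term grows like $\log\log(T/\delta)$. With unique optimal actions, $D_{\rm mul}$ is empty, and Theorem 3.4 gives a bound free of both $T$ and $\delta$.

## 4 Proof sketch of Theorem 3.1

Take $2^{-E}$ of order $\min\{1,\Delta_{\min}\}$. Assign to each step the *charge* $\Psi_h(s_h)-\Psi_{h+1}(s_{h+1})+\Delta_{x_h}/4$. By telescoping, the total charge is at least a quarter of the sum of the gaps. The full proof is in Appendix C.

**Step 1: Bounding one trial.** A trial is a sequential test of one action. While it remains undecided, the errors at the next states must nearly account for the error at the current state plus the gap. Its charge is thus at most a confidence radius minus a term linear in its length.

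**Step 2: Bounding one phase.** A phase halves the interval. It has $O(H)$ trials per action, but only $\tilde O(\min\{H,H^2/\sigma_x^2\})$ of them pay for the variance $\sigma_x^2$. This gives the term for suboptimal triples.

**Step 3: Bounding the optimal triples.** A frequent-items summary chooses $2m$ actions for reference-advantage decomposition. The optimal plays that this summary loses are no more numerous than the suboptimal plays, so their cost can be absorbed.

**Step 4: Bounding the expected regret.** After $O(\Lambda)$ phases, only optimal actions are tested and the hinges are off. We sum the charges and apply (3).

## 5 Conclusion

When optimal actions are unique, the optimal gap-dependent leading term is attainable, up to logarithms, with about the memory of a single policy and a bounded number of switches. Two questions remain. When the number of tied optimal actions exceeds $m$, Theorem 3.2 loses a factor $H$ on optimal triples, as well as logarithms of $T$, and we do not know whether these losses are necessary. We also do not prove a minimax-optimal worst-case bound for Q-Scan.

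## A Related work

**Suboptimality gaps.** H. Zhang et al. (2025a) match (1) with a logarithmic switching cost. Xu et al. (2021) eliminate actions using upper and lower value bounds. Potential (4) combines pathwise forms of three known ideas: clipping (Simchowitz and Jamieson, 2019), the factor $1+1/H$ (Jin et al., 2018), and the law of total variance (Azar et al., 2017; Chen et al., 2025).

**Learning with little memory.** Liau et al. (2018) obtain logarithmic regret for bandits in constant space by rescanning the arms and refining an interval around the best mean. Q-Scan starts from their idea, and the logarithm of a gap ratio in Theorem 3.1 also occurs in their bound. Agarwal et al. (2022) study the number of scans needed. Neither work faces errors that propagate through transitions. Changing a value only after evidence of a definite decrease goes back to Strehl et al. (2006).

**Variance reduction.** Reference-advantage decomposition for online RL is due to Z. Zhang et al. (2020). Settling the reference by the width of an interval is due to Li et al. (2021). The clipped function $\hat Y$ below is the surrogate reference of Zheng et al. (2025), shifted by $V^\star$. The rule that allocates slots is that of Misra and Gries (1982).

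## B General lemmas

**Lemma B.1 (Bernstein–Freedman and Azuma–Hoeffding).** *Let $Y_1,\dots,Y_n$ be martingale differences. Each of the following holds with probability at least $1-2e^{-\iota}$.*

*(a) If $|Y_t|\le c$ and the conditional variances are at most $v$, then $|\sum_tY_t|\le\sqrt{2nv\iota}+c\iota$.*

*(b) If each $Y_t$ lies, conditionally on the past, in an interval of length $c$, then $|\sum_tY_t|\le c\sqrt{n\iota}$.*

**Lemma B.2.** *Let positive numbers $n_j$ have partial sums $\bar n_j$ and total $\bar n$. Then $\sum_jn_j/\sqrt{\bar n_j}\le2\sqrt{\bar n}$, and $\sum_jn_j/(\bar n_j+c)\le\log(1+\bar n/c)$ for $c>0$.*

*Proof.* Both are lower Riemann sums of decreasing functions on $[0,\bar n]$. ∎

## C Proofs of Theorems 3.1 and 3.2

### C.1 Algorithm details

Each pair $(s,h)$ runs its own copy of Algorithm 1, which advances only when the pair is visited.

**Local variables.** The pair holds $L$, $U$, a reference value $R$ and a candidate set $\mathcal C$. Write $G=U-L$ and $J=G\,\mathbb I[G>1]$. The reference $R$ equals $U$ up to and including the first moment at which $G\le1$, and is frozen afterwards. At step $H+1$, all these values are zero.

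**Windows.** A *play* of $x=(s,a,h)$ is a step at which $x$ occurs. A *window* $\mathcal W$ is a set of consecutive plays of one triple. For a function $F$, let $F[t]$ be the value of $F_{h+1}$ at the next state of play $t$, read at the time of that play. This is its value at the start of the episode. Let $\Sigma_{\mathcal W}F=\sum_{t\in\mathcal W}F[t]$. For $|\mathcal W|=n$, define

$$
d_{\mathcal W}=\Big(\Sigma_{\mathcal W}U^2-\tfrac1n(\Sigma_{\mathcal W}U)^2\Big)^{1/2},\qquad
\rho_{\mathcal W}=(\Sigma_{\mathcal W}G^2)^{1/2}+3H\sqrt\iota,\qquad
B_{\mathcal W}=2\sqrt\iota\,(d_{\mathcal W}+\rho_{\mathcal W}).
$$

A window is stored through $n$ and the sums of $U,U^2,L,G^2,R,J$.

**Slots.** Each pair has $2m$ slots, initially free. An occupied slot holds an action, a counter, and the window of all plays of that action since it took the slot. After a play of $a$:

- If $a$ has a slot, its counter increases by one.
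- Otherwise, if a slot is free, $a$ takes it with counter one, and the window begins with this play.
- Otherwise, all $2m$ counters decrease by one, and the slots whose counters reach zero are freed.

**Trials.** $\mathrm{Trial}(a,p,q,\mathcal I)$ plays $a$ at each visit until it returns an answer. After each play, update the slots, and let $\mathcal W$ be the $n$ plays of this trial so far. Set $(\hat X,\hat B)=(0,B_{\mathcal W})$. If $a$ has a slot whose window $\mathcal W'$, of size $N$, contains $\mathcal W$, also compute

$$
X'=\Sigma_{\mathcal W}R-\frac nN\Sigma_{\mathcal W'}R,\qquad
B'=\frac nN\big(B_{\mathcal W'}+\Sigma_{\mathcal W'}J\big)+\Sigma_{\mathcal W}J+2\sqrt{n\iota}, \tag{5}
$$

and replace $(\hat X,\hat B)$ by $(X',B')$ if $B'<B_{\mathcal W}$. With $r$ the reward just observed, return the first of the following answers that applies. If none applies, continue.

- **Low:** $nr+\Sigma_{\mathcal W}U-\hat X+\hat B<np$.
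- **High:** $nr+\Sigma_{\mathcal W}L-\hat X-\hat B>nq$.
- **Skip:** no $\tilde\sigma\in\mathcal I$ satisfies $|d_{\mathcal W}-\sqrt n\,\tilde\sigma|\le\rho_{\mathcal W}$.

**Phases and classes.** The phase index $\ell$ runs from $\ell_0=-\lceil\log_2H\rceil$ to $\ell_1=\lceil\log_2T\rceil$. Let $\ell^+=\max\{\ell,0\}$ and $M=2^{6-\ell_0}\in[64H,128H)$. Define

$$
w_\ell=2^{-\ell},\qquad \theta_{\ell,i}=\frac{2^iw_\ell}{M},\qquad \mu_\ell=\frac{2^{-\ell^+}}{1024\,(1+\ell^+)^2H^2}.
$$

The *classes* of phase $\ell$ are $i=0$ and all $i\ge1$ with $\theta_{\ell,i}\le\mu_\ell H^2$. Their ranges are

$$
\mathcal I_{\ell,0}=\{\sigma\ge0:\mu_\ell\sigma^2\le2\theta_{\ell,0}\},\qquad
\mathcal I_{\ell,i}=\{\sigma\ge0:\theta_{\ell,i}\le\mu_\ell\sigma^2\le2\theta_{\ell,i}\}\quad(i\ge1).
$$

These ranges cover $[0,H]$, and every class has $\theta_{\ell,i}\le w_\ell/64$.

**Algorithm 1 (Q-Scan at one pair $(s,h)$).** Set $L=0$, $U=H$ and $\mathcal C=[A]$. For $\ell=\ell_0,\dots,\ell_1$:

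1. *Screen.* For each $a\in\mathcal C$, run $\mathrm{Trial}(a,L,L-2G,[0,\infty))$. Call $a$ a survivor if the answer is High. If there are between 1 and $m$ survivors, replace $\mathcal C$ by them.
2. *Commit.* If $\ell=\ell_1$, play the first survivor from now on (any fixed action if there is none).
3. *Shrink.* For rounds $\tau=0,1,2,\dots$, do the following. End the phase as soon as an update makes $G\le w_\ell/2$.
   - For each class $i$ such that $2^i$ divides $\tau$, and each $a\in\mathcal C$: while $\mathrm{Trial}(a,U-\theta_{\ell,i},L+\theta_{\ell,i},\mathcal I_{\ell,i})$ returns High, set $L\leftarrow L+\theta_{\ell,i}$.
   - Set $U\leftarrow U-\theta_{\ell,0}$.

At the start of an episode, every pair has a current action. These actions form the policy $\pi^k$.

### C.2 Key lemmas

**Lemma C.1.** *The following hold on every run.*

*(a) During phase $\ell$, $w_\ell/2<G\le w_\ell$.*

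*(b) In phase $\ell$, each triple has at most $w_\ell/\theta_{\ell,i}$ trials of class $i$, and at most $2M+1$ trials in all.*

*(c) The memory is $O(mSH)$ words.*

*Proof.* (a) This holds initially. The update that ends phase $\ell$ leaves $G>w_\ell/2-w_\ell/64>w_{\ell+1}/2$.

(b) By (a), all rounds have $\tau<w_\ell/(2\theta_{\ell,0})$. At most $w_\ell/(2\theta_{\ell,i})$ of them, an integer, are multiples of $2^i$. Likewise, at most $w_\ell/(2\theta_{\ell,i})$ trials of class $i$ return High. Each class-$i$ trial of a given action is either the first such trial in its round or follows a High. Sum over $i$ and add the screening trial.

(c) The set $\mathcal C$ is either $[A]$ or a list of at most $m$ actions, and screening needs to record at most $m+1$ survivors. Each pair stores at most $2m+1$ windows and $O(m)$ counters. The values $L,U,R$ are multiples of $2^{-\ell_1}/M$ in $[0,H]$, so all stored sums are exact with $O(\log T)$ bits. ∎

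For a play of $x$, let $\xi[t]=V^\star[t]-\mathbb P_xV^\star_{h+1}$, and let $X_{\mathcal W}=\Sigma_{\mathcal W}\xi$. Define

$$
Y=R-V^\star,\qquad \hat Y=\min\{1,[Y]_+\},\qquad \check Y=\hat Y\,\mathbb I[G\le1].
$$

At each state, $\hat Y$ is nonincreasing in time and $\check Y$ is nondecreasing. We write $\mathbb P_xF^{(t)}$ for the conditional mean of $F[t]$ just before the transition.

**Lemma C.2.** *With probability at least $1-\delta$, for every triple $x$ and every window $\mathcal W$ of $n$ plays of $x$,*

$$
|X_{\mathcal W}|\le\min\Big\{\sqrt{2n\sigma_x^2\iota}+H\iota,\ H\sqrt{n\iota}\Big\},\qquad
|\Sigma_{\mathcal W}\xi^2-n\sigma_x^2|\le H\sqrt{2n\sigma_x^2\iota}+H^2\iota, \tag{6}
$$

$$
\Big|\sum_{t\in\mathcal W}\big(F[t]-\mathbb P_xF^{(t)}\big)\Big|\le\sqrt{n\iota}\qquad\text{for }F\in\{\hat Y,\check Y\}. \tag{7}
$$

*Proof.* Number the plays of $x$ in order, and set the centered increments to zero after the last play. For a fixed range of indices, each of the five inequalities follows from Lemma B.1. For the one involving $\xi^2$, use $\mathbb E\xi^4\le H^2\sigma_x^2$. There are at most $SAHK^2$ choices of triple and range, and $10SAHK^2e^{-\iota}\le\delta$. ∎

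In the rest of Appendices C and D, we work on this event.

**Lemma C.3.** *Suppose that $L\le V^\star\le U$ has held at all pairs so far. Then every window of $x$ observed so far satisfies*

$$
|d_{\mathcal W}-\sqrt n\,\sigma_x|\le\rho_{\mathcal W},\qquad |X_{\mathcal W}|\le B_{\mathcal W}\le2\sqrt{n\sigma_x^2\iota}+4\rho_{\mathcal W}\sqrt\iota. \tag{8}
$$

*Moreover, every trial has $|X_{\mathcal W}-\hat X|\le\hat B$.*

*Proof.* Put $y=\sqrt n\sigma_x$, $z=(\Sigma_{\mathcal W}\xi^2)^{1/2}$ and $c=H\sqrt\iota$. By (6), $|z^2-y^2|\le\sqrt2yc+c^2$. If $|z-y|>2c$, then division by $z+y\ge\max\{y,2c\}$ gives $|z-y|\le(\sqrt2+\frac12)c$, a contradiction. Hence $|z-y|\le2c$.

Centering the vector $(\xi[t])$ changes its norm by at most $|X_{\mathcal W}|/\sqrt n\le c$. Centering is an orthogonal projection, so the centered versions of $(\xi[t])$ and $(U[t])$ are at distance at most $(\Sigma_{\mathcal W}G^2)^{1/2}$. This proves the first part of (8). The second follows from it and (6), because $H\iota\le\rho_{\mathcal W}\sqrt\iota/3$.

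It remains to treat the pair in (5). Writing $\operatorname{av}$ for a window average,

$$
X'-X_{\mathcal W}=-\frac nNX_{\mathcal W'}+n\big(\operatorname{av}_{\mathcal W}Y-\operatorname{av}_{\mathcal W'}Y\big).
$$

The hypothesis gives $\check Y\le\hat Y\le Y\le\check Y+J$. Since $\mathcal W$ is a suffix of $\mathcal W'$, monotonicity in time and (7) give

$$
\operatorname{av}_{\mathcal W}\hat Y\le\operatorname{av}_{\mathcal W'}\hat Y+2\sqrt{\iota/n},\qquad
\operatorname{av}_{\mathcal W'}\check Y\le\operatorname{av}_{\mathcal W}\check Y+2\sqrt{\iota/n}.
$$

Therefore $|\operatorname{av}_{\mathcal W}Y-\operatorname{av}_{\mathcal W'}Y|\le2\sqrt{\iota/n}+\operatorname{av}_{\mathcal W}J+\operatorname{av}_{\mathcal W'}J$. Together with $|X_{\mathcal W'}|\le B_{\mathcal W'}$, this gives $|X'-X_{\mathcal W}|\le B'$. ∎

**Lemma C.4.** *At all times, $L\le V^\star\le U$ and $\mathcal C$ contains every optimal action. A survivor of phase $\ell$ has gap less than $3w_\ell$.*

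*Proof.* We use induction on time. For a trial of $x$, write $Q^\star=Q_h^\star(s,a)$. Then

$$
nQ^\star=nr+\Sigma_{\mathcal W}V^\star-X_{\mathcal W}. \tag{9}
$$

By Lemma C.3, Low implies $Q^\star<p$, High implies $Q^\star>q$, and Skip implies $\sigma_x\notin\mathcal I$. Hence every increase of $L$ is valid, and optimal actions survive screening. A survivor has $Q^\star>L-2G$, so its gap is less than $3G$.

Now consider the decrease of $U$ at the end of round $\tau$. Let $U_0$ be its value at the start of the phase. Take an optimal action and a class $i$ whose range contains its standard deviation. In round $\tau'=2^i\lfloor\tau/2^i\rfloor$, the loop for this action and class ended, and it cannot have ended with Skip. It thus ended with Low, so

$$
V_h^\star(s)<U_0-(\tau'+2^i)\theta_{\ell,0}\le U_0-(\tau+1)\theta_{\ell,0}.
$$

The right side is the new value of $U$. ∎

### C.3 Step 1: Bounding one trial

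Let $E^\star$ be the least nonnegative integer with $2^{-E^\star}\le\Delta_{\min}/4$. We use potential (4) with two choices of parameters: $(E,\zeta)=(E^\star,1)$ and $(E,\zeta)=(0,0)$. The *charge* of step $(k,h)$ is

$$
\Psi_h^k(s_h^k)-\Psi_{h+1}^k(s_{h+1}^k)+\zeta\Delta_{x_h^k}/4,
$$

where the superscript $k$ refers to the start of episode $k$. The charge of a set of plays is the sum of their charges.

By Lemma C.4, $G\le\Phi\le2G$ and $0\le\Psi\le18G$. Also $\Psi_{H+1}=0$. After commitment, $G\le1/T$ and the gap is at most $3/T$. Thus any set of committed plays has charge at most 19.

A trial of $x=(s,a,h)$ is *live* if $\zeta\Delta_x>0$ or $\psi_{h,E}(s)>0$. Any other trial has $\Psi_h(s)=0$, and hence a nonpositive charge. If $\psi_{h,E}(s)>0$ in phase $\ell$, then $6w_\ell>2^{-E-2}$. Consequently,

$$
\text{a live trial with }\zeta\Delta_x=0\text{ belongs to a phase }\ell\le E+4. \tag{10}
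$$

The *body* of a trial, finished or not, consists of all its plays except the last. Below, $\mathcal W$, $n$, $\rho$ and $\hat B$ refer to the body, and $Z=\Sigma_{\mathcal W}\Phi$. For an empty body, put $\hat B=Z=0$. Let $\gamma=\theta_{\ell,0}+\mu_\ell\sigma_x^2$.

**Lemma C.5.** *A live trial of $x$ in phase $\ell$ has charge at most*

$$
81\hat B-n(\Delta_x/2+\gamma)-\frac Z{4H}+34H\iota. \tag{11}
$$

*Proof.* The last play has charge at most $19H$, so we may assume $n\ge1$ and study the body. We omit the subscripts $x$ and $\ell$. The value $\Phi=\Phi_h(s)$ is constant during the trial.

*Linearizing the potential.* Let $\mathcal J=\{j:\psi_{h,j}(s)>0\}\cup\{E\}$, and put

$$
\alpha=\sum_{j\in\mathcal J}\alpha_j\in[1,3],\qquad b=\frac1\alpha\sum_{j\in\mathcal J}\alpha_j2^{-j-2}\le\frac14.
$$

Since $\Phi>w/2$, the set $\mathcal J$ contains $\min\{\ell^+,E\}$. Hence $b\ge2^{-\ell^+}/(12(1+\ell^+)^2)\ge84\mu H^2$.

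If $\psi_{h,E}(s)\le0$, then $\zeta\Delta>0$ and $-\psi_{h,E}(s)\le2^{-E-1}\le\Delta/8$. So in all cases $\Psi_h(s)\le\sum_{\mathcal J}\alpha_j\psi_{h,j}(s)+\Delta/8$. Also $\Psi_{h+1}\ge\sum_{\mathcal J}\alpha_j\psi_{h+1,j}$. The body therefore has charge at most $\alpha(\Gamma_1+\Gamma_2)+3n\Delta/8$, where

$$
\Gamma_1=c_h\big(n\Phi-(1+1/H)Z\big),\qquad \Gamma_2=b\sum_{t\in\mathcal W}\big(\kappa[t]-\kappa_h(s)\big).
$$

*Bounding $\Gamma_2$.* Let $v=\mathbb P_xV^\star_{h+1}$. Since $0\le v\le V_h^\star(s)\le H$,

$$
\kappa[t]-\kappa_h(s)\le\Big(1-\frac vH\Big)^2-\Big(1-\frac{v+\xi[t]}H\Big)^2=2\Big(1-\frac vH\Big)\frac{\xi[t]}H-\frac{\xi[t]^2}{H^2}.
$$

Put $y=n\sigma^2/H^2$. By (6), the sum over the body is at most $-y+3\sqrt{2y\iota}+3\iota\le-y/2+12\iota$. Thus

$$
\Gamma_2\le-42n\mu\sigma^2+3\iota. \tag{12}
$$

*Bounding $\Gamma_1$.* The trial did not stop at the end of its body. By (9) and Lemma C.3, the failure of Low and High gives

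$$
\Sigma_{\mathcal W}(U-V^\star)\ge n(p-Q^\star)-2\hat B,\qquad \Sigma_{\mathcal W}(V^\star-L)\ge n(Q^\star-q)-2\hat B.
$$

Put $\theta=0$ for screening and $\theta=\theta_i$ for class $i$. In both cases $2p-q=2U-L-3\theta$. Twice the first inequality plus the second yields

$$
Z\ge n(\Phi+\Delta-3\theta)-6\hat B.
$$

Apply this to the part $(1+\frac1{2H})Z$ of $(1+\frac1H)Z$. Using $1\le c_h\le3$ and $\Phi/(2H)\ge16\theta_0$, we obtain

$$
\Gamma_1\le-16n\theta_0-n\Delta-\frac Z{2H}+14n\theta+27\hat B. \tag{13}
$$

If the class is $i\ge1$, the failure of Skip and (8) give $\tilde\sigma$ with $\theta_i\le\mu\tilde\sigma^2$ and $\sqrt n|\tilde\sigma-\sigma|\le2\rho$. So in every case,

$$
n\theta\le n\theta_0+2n\mu\sigma^2+8\mu\rho^2.
$$

Since $G^2\le H\Phi$ pointwise, $\rho^2\le2HZ+18H^2\iota$. As $\mu H^2\le1/1024$, this gives $112\mu\rho^2\le Z/(4H)+2\iota$. Substituting in (13) and adding (12),

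$$
\Gamma_1+\Gamma_2\le-n(\Delta+\gamma)-\frac Z{4H}+27\hat B+5\iota.
$$

Multiply by $\alpha\in[1,3]$ and add $3n\Delta/8+19H$. ∎

### C.4 Step 2: Bounding one phase

A class-$i$ trial of $x$ is *cheap* if $8\theta_{\ell,i}\le\mu_\ell\sigma_x^2$. All other trials, including screening, are *costly*. For $\ell\ge0$, let $\nu_\ell(x)=\min\{H\sigma_x^2,H^2(1+\ell)^2\}$.

**Lemma C.6.** *Fix a triple $x$ and a phase $\ell$.*

*(a) A live trial has charge at most $162\sqrt{n\sigma_x^2\iota}\;\mathbb I[\text{costly}]-n(\Delta_x/2+\gamma)+O(H^2\iota)$.*

*(b) There are at most $19w_\ell/\gamma$ costly trials. For $\ell\ge0$, we have $\sigma_x^2w_\ell/\gamma\lesssim\nu_\ell(x)$.*

*(c) The trials of $x$ in phase $\ell$ have total charge at most*

$$
O(H^3\iota)\quad\text{if }\ell\le4,\qquad\qquad O\Big(\frac{\nu_\ell(x)\,\iota}{\Delta_x+\theta_{\ell,0}}+H^3\iota\Big)\quad\text{if }\ell\ge5.
$$

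*Proof.* (a) Assume $n\ge1$, and use $\hat B\le B_{\mathcal W}$ and (8) in (11). For a cheap trial, the failure of Skip gives $\tilde\sigma\le\sigma_x/2$ with $\sqrt n|\tilde\sigma-\sigma_x|\le2\rho$. Then $\sqrt n\sigma_x\le4\rho$, so $B_{\mathcal W}\le12\rho\sqrt\iota$. In both cases, the terms involving $\rho$ total at most

$$
972\rho\sqrt\iota\le972\big(\sqrt{HZ\iota}+3H\iota\big)\le Z/(4H)+O(H^2\iota).
$$

(b) A costly class has $\theta_{\ell,i}\ge\max\{\theta_{\ell,0},\mu_\ell\sigma_x^2/8\}\ge\gamma/9$. By Lemma C.1(b), these classes have at most $18w_\ell/\gamma$ trials together. Screening adds $1\le w_\ell/\gamma$. Finally, $\sigma_x^2w_\ell/\gamma\le\min\{M\sigma_x^2,w_\ell/\mu_\ell\}$.

(c) Maximize (a) over $n$ and count the trials. The total is

$$
O\Big(\frac{\sigma_x^2w_\ell\,\iota}{\gamma(\Delta_x+\gamma)}+H^3\iota\Big).
$$

For $\ell\ge5$, apply (b). For $\ell\le4$, use $\sigma_x^2w_\ell/\gamma^2\le M/\mu_\ell\lesssim H^3$. ∎

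### C.5 Step 3: Bounding the optimal triples

Let $J_x$ be the sum of $J[t]$ over all plays of $x$. It measures the error due to unsettled references.

**Lemma C.7.** $\sum_xJ_x\lesssim H^5SA\log(2H)\,\iota$.

*Proof.* Take $(E,\zeta)=(0,0)$. Then $\Psi\ge[G-\frac12]_+\ge J/2$. For each $h$, the sum $\sum_k\Psi_h^k(s_h^k)$ equals the total charge at steps $h,\dots,H$. By (10), only the $O(\log(2H))$ phases $\ell\le4$ contain live trials. Lemma C.6(c) bounds this total by $O(H^4SA\log(2H)\iota)$. Now sum over $h$. ∎

From here on, $(E,\zeta)=(E^\star,1)$ and $\bar\ell=\min\{E^\star+4,\ell_1\}$. There are $O(\Lambda)$ phases up to $\bar\ell$. If $\bar\ell\ge5$, then $E^\star\ge1$, and so

$$
2^{\bar\ell}\lesssim1/\Delta_{\min},\qquad 1+\bar\ell\lesssim\Lambda,\qquad 1/\mu_{\bar\ell}\lesssim H^2\Lambda^2/\Delta_{\min}. \tag{14}
$$

Call a play *kept* if it lies in the window of a slot that is occupied after episode $K$, and *lost* otherwise. Let $N_x^{\rm lost}$ be the number of lost plays of $x$.

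**Lemma C.8.** *For $x\in D_{\rm opt}$, the total charge of the trials of $x$ is bounded by each of*

$$
O\Big(\frac{\min\{H^2\sigma_x^2,H^3\Lambda^2\}\,\iota}{\Delta_{\min}}+H^3\Lambda\iota\Big), \tag{15}
$$

$$
\frac{\Delta_{\min}}8N_x^{\rm lost}+O\Big(\frac{H^2\Lambda^3\iota}{\Delta_{\min}}+\Lambda J_x+H^3\Lambda\iota\Big). \tag{16}
$$

*Proof.* By (10), only phases $\ell\le\bar\ell$ matter. The phases $\ell\le4$ contribute $O(H^3\Lambda\iota)$, and so do all terms of size $O(H^2\iota)$ per trial. We omit these below and consider live trials in phases $5\le\ell\le\bar\ell$.

Bound (15) follows from Lemma C.6(c) and (14), since $\sum_{\ell=5}^{\bar\ell}\nu_\ell(x)/\theta_{\ell,0}\le2M2^{\bar\ell}\nu_{\bar\ell}(x)$.

For (16), note that all lost plays of $x$ precede all its kept plays. There are three kinds of trials.

*Trials with only lost plays.* In Lemma C.6(a), use

$$
162\sqrt{n\sigma_x^2\iota}\le n\Delta_{\min}/8+O(\sigma_x^2\iota/\Delta_{\min}).
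$$

By Lemma C.6(b), the total is at most $\Delta_{\min}N_x^{\rm lost}/8+O(H^2\Lambda^3\iota/\Delta_{\min})$.

*A trial with both kinds of plays.* There is at most one. By Lemma C.6(a), it contributes $O(\sigma_x^2\iota/\gamma)=O(\iota/\mu_{\bar\ell})$.

*Trials with only kept plays.* List their nonempty bodies $\mathcal W_j$ in order, with sizes $n_j$, phases $\ell(j)$, partial sums $\bar n_j$ and total $\bar n$. At the end of $\mathcal W_j$, the slot window $\mathcal W'$ contains $\mathcal W_j$ and has size $N\ge\bar n_j$. Hence $\hat B_j\le B'$. Since $G^2\le1+HJ$, (8) gives

$$
B_{\mathcal W'}\lesssim\sqrt{N\sigma_x^2\iota}+\sqrt{N\iota}+\Sigma_{\mathcal W'}J+H\iota.
$$

Also $\frac1N\Sigma_{\mathcal W'}J\le\min\{H,J_x/\bar n_j\}\le2J_x/(\bar n_j+J_x/H)$. Substituting in (5),

$$
\hat B_j\lesssim n_j\sqrt{\frac{\sigma_x^2\iota}{\bar n_j}}+\sqrt{n_j\iota}+\frac{n_jJ_x}{\bar n_j+J_x/H}+\Sigma_{\mathcal W_j}J+H\iota.
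$$

By Lemmas C.5 and B.2, for a universal constant $C$ these trials contribute at most

$$
\Big(C\sqrt{\bar n\sigma_x^2\iota}-\mu_{\bar\ell}\sigma_x^2\bar n\Big)
+\sum_j\Big(C\sqrt{n_j\iota}-\frac{n_j\theta_{\ell(j),0}}2\Big)
+\Big(CJ_x\log\Big(1+\frac{H\bar n}{J_x}\Big)-\frac{\bar n\theta_{\bar\ell,0}}2\Big)+CJ_x,
$$

where the logarithmic term is zero if $J_x=0$. We bound the first three terms in turn.

- The first is $O(\iota/\mu_{\bar\ell})$.
- Each summand of the second is $O(M2^{\ell(j)}\iota)$. There are $O(H)$ summands per phase, so their sum is $O(H^22^{\bar\ell}\iota)$.
- For the third, use $\log(1+yz)\le\log(1+y)+z$ with $y=2CH/\theta_{\bar\ell,0}$ and $z=\bar n\theta_{\bar\ell,0}/(2CJ_x)$. This bounds it by $O(\Lambda J_x)$.

Adding the three kinds of trials and applying (14) proves (16). ∎

**Lemma C.9.** *If $(s,h)$ has at most $m$ optimal actions, its lost optimal plays are no more numerous than its suboptimal plays.*

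*Proof.* Let each play create a token labeled by its action, so that a slot counter is the number of remaining tokens of that action. A decrease of the counters destroys $2m+1$ tokens with distinct labels, including the new one. At most $m$ of them are optimal, and at least $m+1$ are suboptimal. The token of every lost play has been destroyed by the end of episode $K$. ∎

### C.6 Step 4: Bounding the expected gap-dependent regret

Since $\Psi_1\ge0$ and $\Psi_{H+1}=0$,

$$
\frac14\sum_{k,h}\Delta_{x_h^k}\le19+\text{the total charge of all trials}. \tag{17}
$$

Suppose that a suboptimal triple $x$ has trials only in phases $\ell\le\ell'$. By Lemma C.6(c), its charge is at most $O(H^3\iota)$ per phase plus, if $\ell'\ge5$, a constant times

$$
\sum_{\ell=5}^{\ell'}\frac{\nu_\ell(x)\,\iota}{\Delta_x+2^{-\ell}/M}\lesssim\frac{\nu_{\ell'}(x)\,\iota}{\Delta_x}\log\big(2+M\Delta_x2^{\ell'}\big). \tag{18}
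$$

Indeed, the terms with $2^{-\ell}/M\ge\Delta_x$ are bounded by a geometric series, and the logarithm counts the others.

**Proof of Theorem 3.2.** Take $\ell'=\ell_1$ in (18), and note that there are $O(\log T)$ phases. Use (15) for optimal triples and substitute in (17). Outside the event of Lemma C.2, the gaps sum to at most $HT$, which contributes at most $H$ to (3). ∎

**Proof of Theorem 3.1.** The memory bound is Lemma C.1(c). By Lemma C.4, the survivors of phase $E^\star$, if its screening is completed, are exactly the optimal actions. There are at most $m$ of them, so they replace $\mathcal C$.

We may therefore take $\ell'=\min\{E^\star,\ell_1\}\le\bar\ell$ in (18). By (14), the suboptimal triples contribute the first sum in the theorem, plus $O(H^4SA\Lambda\iota)$.

For an optimal triple, use (15) if $\sigma_x^2\le\Lambda^3$ and (16) otherwise. This gives the second sum and a further $O(H^4SA\Lambda\iota)$. By Lemma C.7, the terms $\Lambda J_x$ total $O(H^5SA\Lambda\log(2H)\iota)$. By Lemma C.9,

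$$
\frac{\Delta_{\min}}8\sum_{x\in D_{\rm opt}}N_x^{\rm lost}\le\frac18\sum_{k,h}\Delta_{x_h^k},
$$

and this is absorbed by the left side of (17). Take expectations as in the preceding proof. ∎

## D Proof of Theorem 3.4

Count commitment as one more trial in phase $\ell_1$. The policy at $(s,h)$ changes only between consecutive trials of different actions. At least one of these two trials belongs to a triple in $D^c_{\rm opt}\cup D_{\rm mul}$. Hence $N_{\rm switch}$ is at most twice the number of trials of such triples.

By Lemma C.1(b), a triple has $O(H)$ trials per phase. On the event of Lemma C.2, a suboptimal triple occurs in only $O(\Lambda)$ phases, as shown in the proof of Theorem 3.1. Any triple occurs in $O(\log T)$ phases. ∎

## E Proof of Proposition 3.3

**(a)** Draw $f_h(s)$ independently and uniformly from $[A]$. Let $r_h(s,a)=\mathbb I[a=f_h(s)]$, and let all visited states be independent and uniform.

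Fix an episode, and let $W$ be the memory at its start, of $b\le\frac14SH\log_2A$ bits. Given $(W,f_{<h})$ and $s_h=s$, the action at step $h$ is independent of $f_h$. By Fano's inequality, the probability $p_{s,h}$ that it equals $f_h(s)$ satisfies

$$
p_{s,h}\log_2A\le I(f_h(s);W,f_{<h})+1.
$$

Independence and the chain rule give $\sum_{s,h}I(f_h(s);W,f_{<h})\le\sum_hI(f_h;W\mid f_{<h})\le b$. So the average of $p_{s,h}$ is at most $\frac14+\frac12$. Averaged over $f$, each episode has regret at least $H/4$. Some $f$ therefore has expected regret at least $T/4$.

**(b)** We use the change-of-measure argument of Lai and Robbins (1985). Take two absorbing states $s^+,s^-$ and $S-2$ ordinary states. Start at a uniform ordinary state. Action 1 pays $1$ at $s^+$ and $1/2$ at $s^-$, and the other actions pay nothing. At steps $h>H/2$, ordinary states have the rewards and transitions of $s^-$.

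At steps $h\le H/2$, ordinary states pay nothing. Action $a$ leads to a uniform ordinary state with probability $1/2$, to $s^+$ with probability $p_a$, and to $s^-$ otherwise. Set $p_1=1/4$ and $p_a=1/4-\eta_h$ for $a\ne1$, where $\eta_h=2\Delta/(H-h)\le1/8$. Optimal actions are unique, and these $\lfloor H/2\rfloor(S-2)(A-1)$ suboptimal triples have gap $\Delta=\Delta_{\min}$.

Fix one such triple $x$, and let $N_x$ be its number of plays. Form a second MDP by changing its $p_a$ to $1/4+\eta_h$. Optimal actions remain unique, and $x$ becomes optimal. The divergence per play is at most the $\chi^2$ divergence, which is at most $48\eta_h^2\le768\Delta^2/H^2$.

In both MDPs, the number of visits to $(s,h)$ is binomial with parameters $K$ and some $q>0$, whatever the algorithm does. By the regret assumption, Markov's inequality and a binomial tail bound, the event $\mathcal E=\{N_x\ge qK/2\}$ satisfies $\Pr(\mathcal E)+\Pr'(\mathcal E^c)=o(K^{\alpha-1})$ for every $\alpha>0$. Here $\Pr'$ refers to the second MDP. The Bretagnolle–Huber inequality gives

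$$
\Pr(\mathcal E)+{\Pr}'(\mathcal E^c)\ge\tfrac12\exp\big(-768\,\mathbb E[N_x]\,\Delta^2/H^2\big).
$$

Hence $\liminf\mathbb E[N_x]/\log T\ge H^2/(768\Delta^2)$. Sum over $x$ and apply (3). ∎
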